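\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\RoundMC}{\ensuremath{\mathsf{RoundMC}}}
\newcommand{\ApproxMC}{\ensuremath{\mathsf{ApproxMC}}}
\newcommand{\thresh}{\ensuremath{\mathsf{thresh}}}
\newcommand{\sol}{\ensuremath{\mathsf{sol}}}
\newcommand{\Error}{\ensuremath{\mathsf{Error}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optional Stopping Meets Approximate Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A hashing-based model counter estimates the number of solutions of a Boolean
formula by splitting the solution set until a random cell is small enough to
enumerate. Yang and Meel's counter {\RoundMC} rounds the size of this cell.
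Its guarantee rests on seven bounds on the probabilities of under- and
over-estimation. Their proof is a long case analysis of the levels at which
the splitting may stop.

We give a short proof for the same algorithm and parameters, under the same
assumptions: hash functions with 2-universal prefixes and a uniformly chosen
cell. The scaled cell sizes form a martingale, so each bound follows from one
application of Cantelli's inequality to a stopped estimate. We recover all
seven bounds and improve four. For every tolerance $\eps>0$ and odd $t$, the
median of $t$ runs is wrong with probability at most $0.7494^t$ for {\RoundMC}
and at most $0.805^t$ for its unrounded predecessor {\ApproxMC}. This implies
Yang and Meel's main theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks for the number $N$ of satisfying assignments of a Boolean
formula. The exact problem is $\#\mathsf{P}$-complete~\cite{V79}, so one often
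settles for an estimate that lies within a factor $1+\eps$ of $N$ with
probability at least $1-\delta$.

The counter {\ApproxMC}~\cite{CMV13,CMV16} obtains such an estimate with a SAT
solver. One run adds random hash constraints until few solutions remain, and
multiplies the number of survivors by $2^M$, where $M$ is the number of
constraints added. The answer is the median of $t$ independent runs. Yang and
Meel~\cite{YM23} observed that $t$ is governed by the separate probabilities of
the events $L$ and $U$ that a run is too low or too high. Their counter
{\RoundMC} rounds the number of survivors in order to control these
probabilities. Their key result~\cite[Lemma~4]{YM23} bounds $\Pr[L]$ in five
ranges of $\eps$ and $\Pr[U]$ in two. It yields the correctness of {\RoundMC}
and leads to their main theorem~\cite[Theorem~1]{YM23}: for
$\sqrt2-1\le\eps<1$, the median is wrong with probability
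$\mathcal{O}(t^{-1/2}0.75^t)$ for {\RoundMC} and $\mathcal{O}(t^{-1/2}0.96^t)$
for {\ApproxMC}.

The difficulty in the proof is that $M$ is random, while universal hashing
bounds the variance only at a fixed level. The existing analyses handle this
by a union bound over the possible values of $M$. The values that matter
change with $\eps$, and the resulting proof of the key lemma occupies more
than eight pages.

Our contribution is a proof with no union bound over levels. Fix the hash
function. Each further constraint keeps one of the two parts of the current
cell, chosen by a fair coin. The scaled cell size is therefore a martingale,
and stopping it before a fixed level preserves its mean and cannot increase its
variance. A single random variable thus accounts for all stopping levels, and
the five ranges of $\eps$ become rows in a table of constants. Beyond basic
facts on conditional expectation, we use only the inequalities of Chebyshev and
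Cantelli.

The shorter proof also gives more, under the hashing assumptions
of~\cite{YM23} (2-universal prefixes and a uniformly chosen cell). The bounds
$0.262$, $0.157$, $0.085$, $0.055$, $0.023$ on $\Pr[L]$ become $0.169$,
$0.093$, $0.049$, $0.044$, $0.023$, and the bounds on $\Pr[U]$ are recovered.
The main theorem extends to every $\eps>0$, and the base for {\ApproxMC} drops
from $0.96$ to $0.805$.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:weakness} explains where the case
analysis comes from. Section~\ref{sec:main} states and proves the results, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Fix a formula $F$ on $n$ variables with solution set
$\sol(F)\subseteq\{0,1\}^n$, and put $N=|\sol(F)|$. We use no property of this
set, so everything below also applies to projected counting. Given $\eps>0$, an
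estimate is \emph{too low} if it is less than $N/(1+\eps)$, \emph{too high} if
it exceeds $(1+\eps)N$, and \emph{wrong} in either case. For a single run, $L$
and $U$ are the events that its estimate is too low and too high, respectively.
As in~\cite{YM23}, the number $t$ of runs is odd, and $\Error_t$ is the event
that the median of $t$ independent runs is wrong. We write $\E[\cdot]$ for
expectation and $\sigma^2[\cdot]$ for variance.

\subsection{Universal Hash Functions}\label{sec:hash}

A run draws a function $h:\{0,1\}^n\to\{0,1\}^n$ from a hash family and,
independently, a uniform string $\alpha\in\{0,1\}^n$. The superscript $(m)$
denotes the first $m$ bits. Throughout, the prefixes of $h$ are
\emph{2-universal}:
\[
  \Pr\bigl[h^{(m)}(y)=h^{(m)}(z)\bigr]\le 2^{-m}
  \qquad\text{for all } y\ne z \text{ and } 0\le m\le n.
\]
This holds for the pairwise independent families used in~\cite{YM23}, and in
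particular for random XOR constraints. The \emph{cell at level $m$} is
$\{y\in\sol(F):h^{(m)}(y)=\alpha^{(m)}\}$. Each cell contains the next. Let
$X_m$ be the size of the cell at level $m$ (written
$\mathsf{Cnt}_{\langle F,m\rangle}$ in~\cite{YM23}), and let
\[
  Z_m=2^mX_m .
\]

\begin{proposition}\label{prop:moments}
For $0\le m\le n$, we have $\E[Z_m]=N$ and $\sigma^2[Z_m]\le 2^mN$.
\end{proposition}
\begin{proof}
Since $\alpha$ is uniform, a given solution lies in the cell with probability
$2^{-m}$, and two distinct solutions both do with probability at most $4^{-m}$.
So $X_m$ is a sum of $N$ indicators with mean $2^{-m}$ and nonpositive
covariances, which gives $\sigma^2[X_m]\le\E[X_m]=2^{-m}N$. \qed
\end{proof}

\subsection{Helpful Inequalities}

Let $s,x>0$, and let $Y$ be a random variable with mean $N>0$ and variance at
most $N^2/x$. The inequalities of Cantelli and Chebyshev state, respectively,
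that
\begin{align}
  \max\bigl\{\Pr[Y\le(1-s)N],\ \Pr[Y\ge(1+s)N]\bigr\}&\le\frac1{1+s^2x},
  \label{eq:cantelli}\\
  \Pr\bigl[\,|Y-N|\ge sN\,\bigr]&\le\frac1{s^2x}.\label{eq:chebyshev}
\end{align}
We also need the standard estimate for a median. Let
$\eta(t,p)=\sum_{j>t/2}\binom tj p^j(1-p)^{t-j}$ be the probability that a
majority of $t$ independent coins of bias $p$ show heads.

\begin{lemma}\label{lem:median}
If $\Pr[L]\le p_L$, $\Pr[U]\le p_U$ and $p_L,p_U\le p\le\frac12$, then for odd
$t$,
\[
  \Pr[\Error_t]\le\eta(t,p_L)+\eta(t,p_U)\le\bigl(4p(1-p)\bigr)^{t/2}.
\]
\end{lemma}
\begin{proof}
A wrong median requires a majority of runs that are too low or a majority that
are too high. As $\eta(t,\cdot)$ is nondecreasing, the first inequality
follows, and the middle expression is at most $2\eta(t,p)$. In $\eta(t,p)$ the
binomial coefficients sum to $2^{t-1}$, and each product $p^j(1-p)^{t-j}$ is at
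most $(p(1-p))^{t/2}$ because $j>t/2$ and $p\le1-p$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

Stockmeyer~\cite{S83} used the universal hashing of Carter and
Wegman~\cite{CW77} to count approximately with an $\mathsf{NP}$ oracle.
Chakraborty, Meel and Vardi developed this approach into
{\ApproxMC}~\cite{CMV13} and later introduced the search over nested
cells~\cite{CMV16}. Their bound $\Pr[L\cup U]\le0.36$ is a sum over four
levels. Tan et al.~\cite{TYSMM24} verified it in Isabelle/HOL and noted that
its proof needs $\eps\le1$.

Rounding is due to Yang and Meel~\cite{YM23}, and we retain three ideas from
their analysis. These are the separate treatment of $L$ and $U$, the
observation that a rounded run which stops late cannot be too low, and the
reduction of $U$ to one upper-tail event handled by Cantelli's inequality.

The closest later work is by Lei, Takisaka, Peng and Xiao~\cite{LTPX25}. They
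avoid repeating the case analysis by carrying it out once with symbolic
parameters, which they then optimize. Their argument involves eight parameters,
four soundness conditions and four kinds of tail bound, and it still sums over
levels. It treats the variant that always rounds up, and so omits the second
rounding mode of {\RoundMC}. We remove the sum over levels and cover both
modes, but we do not optimize parameters.

The tool that we bring in is classical. Comparing a stopped martingale with its
final value is Doob's optional stopping~\cite{D53}, and the same comparison
underlies Kolmogorov's maximal inequality and Marshall's one-sided version of
it~\cite{M60}. Estimates that remain unbiased at a random depth appear in
Knuth's method for backtrack trees~\cite{K75} and in Flajolet's analysis of
Wegman's adaptive sampling under fully random hashing~\cite{F90}. We are not
aware of an earlier use of optional stopping in the analysis of {\ApproxMC} or
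{\RoundMC}.

\section{Weakness of the Level-by-Level Analysis}\label{sec:weakness}

We first recall {\ApproxMC}. Put
\[
  a=\frac{\eps}{1+\eps},\qquad
  P=9.84\Bigl(1+\frac1\eps\Bigr)^2,\qquad
  \thresh=(1+a)P.
\]
The number $P$ is called $\mathsf{pivot}$ in~\cite{YM23}. If $N<\thresh$, both
counters enumerate the solutions and return $N$ exactly, so from now on we
assume $N\ge\thresh$. A cell is \emph{small} if it has fewer than {\thresh}
elements. Let $M$ be the first level whose cell is small, with $M=n$ if there
is none. Then $M\ge1$. The order in which an implementation probes the levels
does not affect $M$, because the cells are nested. A run of {\ApproxMC} returns
$Z_M$.

Proposition~\ref{prop:moments} does not apply to the random level $M$. The
proof in~\cite{YM23} therefore splits $L$ and $U$ according to the value of
$M$, merges or discards the extreme values, and bounds the others one at a
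time. For $\sqrt2-1\le\eps<1$, for example, three levels contribute to the
bound for {\RoundMC}:
\[
  \Pr[L]\le\frac1{62.5}+\frac1{20.68}+\frac1{10.84}.
\]
Other ranges need other levels, which leads to six derivations for $L$, two for
$U$, and another for {\ApproxMC}. The sum treats the levels as unrelated,
although the estimate at one level is an average of the possible estimates at
the next. We will see that the last term alone is a valid bound.

\section{Stopping and Rounding}\label{sec:main}

Section~\ref{sec:algorithm} recalls {\RoundMC}. Section~\ref{sec:results}
states the bounds for one run and derives the main theorem from them.
Section~\ref{sec:proof} proves these bounds for all $\eps$.

\subsection{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:roundmc} is the counter of~\cite{YM23} in our notation. A
run finds $M$ as before and returns
\begin{equation}\label{eq:R}
  R=\begin{cases}
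    2^M\max\{X_M,r\}&\text{if }\eps<3,\\
    2^Mr&\text{if }\eps\ge3,
  \end{cases}
\end{equation}
where the rounding value $r$ is given in Table~\ref{tab:param}.

\begin{algorithm}[t]
\caption{$\RoundMC(F,\eps,\delta)$, after Yang and Meel~\cite{YM23}}
\label{alg:roundmc}
\begin{algorithmic}[1]
\If{$F$ has fewer than {\thresh} solutions} \Return their number \EndIf
\State Read $r$, $p_L$, $p_U$ from Table~\ref{tab:param}
\State $t\gets$ the least odd positive integer with
  $\eta(t,p_L)+\eta(t,p_U)\le\delta$ \label{ln:t}
\For{$i=1,\dots,t$}
  \State Draw fresh $h$ and $\alpha$, and let $R_i$ be the
    estimate~\eqref{eq:R}
\EndFor
\State \Return the median of $R_1,\dots,R_t$
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccccc}
\toprule
Range & $r/P$ & $p_L$ & $p_U$ & $c$ & $u$\\
\midrule
$0<\eps<\sqrt2-1$ & $\sqrt{1+2\eps}/2$ & 0.262 & 0.169 & $1/2$ & $1/2$\\
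$\sqrt2-1\le\eps<1$ & $1/\sqrt2$ & 0.157 & 0.169 & $1$ & $1/2$\\
$1\le\eps<3$ & $1$ & 0.085 & 0.169 & $2$ & $1/2$\\
$3\le\eps<4\sqrt2-1$ & $1$ & 0.055 & 0.044 & $4$ & $1/4$\\
$\eps\ge4\sqrt2-1$ & $\sqrt2$ & 0.023 & 0.044 & $8$ & $1/4$\\
\bottomrule
\end{tabular}
\medskip
\caption{Parameters of {\RoundMC}. Lemma~4 of~\cite{YM23} asserts that
$\Pr[L]\le p_L$ and $\Pr[U]\le p_U$. The constants $c$ and $u$ are used only in
our proof.}
\label{tab:param}
\end{table}

In every row of the table,
\begin{equation}\label{eq:r}
  \frac{cP}{1+\eps}\le r\le(1+\eps)\,uP .
\end{equation}
In the first row this follows from $1\le\sqrt{1+2\eps}\le1+\eps$. In each of
the others, $r/P$ is constant and both inequalities are equalities at the left
endpoint of the range.

\subsection{Repetition Reduction}\label{sec:results}

The next lemma contains Lemma~4 of~\cite{YM23}, since each of its bounds for
{\RoundMC} is at most the corresponding entry $p_L$ or $p_U$ of
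Table~\ref{tab:param}.

\begin{lemma}\label{lem:run}
Let $N\ge\thresh$ and $\eps>0$, and draw $h,\alpha$ as in
Section~\ref{sec:hash}. A run of {\RoundMC} satisfies
\begin{align*}
  \Pr[L]&\le\begin{cases}
    1/5.92<0.169&\text{if }\eps<\sqrt2-1,\\
    1/10.84<0.093&\text{if }\sqrt2-1\le\eps<1,\\
    1/20.68<0.049&\text{if }1\le\eps<3,\\
    1/23.14<0.044&\text{if }3\le\eps<4\sqrt2-1,\\
    1/45.28<0.023&\text{if }\eps\ge4\sqrt2-1,
  \end{cases}\\
  \Pr[U]&\le\begin{cases}
    1/5.92<0.169&\text{if }\eps<3,\\
    1/23.14<0.044&\text{if }\eps\ge3.
  \end{cases}
\end{align*}
A run of {\ApproxMC} satisfies $\Pr[L\cup U]\le1/4.92$.
\end{lemma}

We prove the lemma in Section~\ref{sec:proof}. It gives Theorem~1
of~\cite{YM23} in a stronger form, together with the correctness of the
counter.

\begin{theorem}\label{thm:main}
Suppose that each run draws $h,\alpha$ independently as in
Section~\ref{sec:hash}. For every $\eps>0$ and odd $t$,
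\[
  \Pr[\Error_t]\le\begin{cases}
    0.7494^t\in\mathcal{O}\bigl(t^{-1/2}\,0.75^t\bigr)&\text{for }\RoundMC,\\
    0.805^t\in\mathcal{O}\bigl(t^{-1/2}\,0.96^t\bigr)&\text{for }\ApproxMC.
  \end{cases}
\]
Moreover, for every $\delta\in(0,1]$, the output of $\RoundMC(F,\eps,\delta)$
is wrong with probability at most $\delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:run}, we may apply Lemma~\ref{lem:median} with all three
probabilities equal to $p=1/5.92$ for {\RoundMC} and to $p=1/4.92$ for
{\ApproxMC}. The corresponding values of $4p(1-p)$ are
$19.68/5.92^2<0.7494^2$ and $15.68/4.92^2<0.805^2$. The asymptotic forms follow
because $\sqrt t\,\beta^t$ is bounded for each $\beta\in(0,1)$.

For the last claim, apply Lemma~\ref{lem:median} with $p_L,p_U$ from
Table~\ref{tab:param} and $p=0.262$. Its second inequality shows that the $t$
of Line~\ref{ln:t} exists, and its first gives $\Pr[\Error_t]\le\delta$. \qed
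\end{proof}

For example, take $\delta=0.001$. Since $2\eta(19,1/5.92)<0.001$, we find that
$19$ runs of {\RoundMC} suffice for every $\eps$, where~\cite{YM23} uses $37$
for $\eps<\sqrt2-1$. Since $0.805^{33}<0.001$, we find that $33$ runs of
{\ApproxMC} suffice, in place of $117$. Here, as in~\cite{YM23}, both rates are
upper bounds, so they do not by themselves separate the true error
probabilities of the two counters.

\subsection{Proof of Lemma~\ref{lem:run}}\label{sec:proof}

We compare the run with one that is cut off once the expected cell size is at
most $2x$. The cutoff depends on $N$ and appears only in the analysis.

\begin{lemma}\label{lem:stop}
Let $x\ge1$. Call a run \emph{early} if $2^M<N/x$ and \emph{late} otherwise.
There is a random variable $Y$ with $\E[Y]=N$ and $\sigma^2[Y]\le N^2/x$ such
that
\[
  Y=Z_M<2^M\thresh\ \text{ in early runs},\qquad
  Y\ge\frac{\thresh}{2x}\,N\ \text{ in late runs}.
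\]
\end{lemma}
\begin{proof}
Let $k\ge0$ be the least integer with $2^{k+1}\ge N/x$. Then $k<n$, and since
$M\ge1$, a run is early exactly when $M\le k$. Put $\tau=\min\{M,k\}$ and
$Y=Z_\tau$. In an early run, $\tau=M<n$ and the cell at this level is small. In
a late run, the cell at level $k$ is not small, so
$Y\ge2^k\thresh\ge\thresh\cdot N/(2x)$.

It remains to bound the moments. If $k=0$, then $Y=N$ is constant. Otherwise
$2^k<N/x$. Reveal $h$, and then reveal the bits of $\alpha$ in order until
level $\tau$ is reached. Whether $\tau=j$ depends only on $h$ and
$\alpha^{(j)}$, so the unrevealed bits are still uniform. Hence each of the
$X_\tau$ solutions in the current cell survives to level $k$ with conditional
probability $2^{\tau-k}$, and
\[
  \E\bigl[Z_k\bigm|h,\tau,\alpha^{(\tau)}\bigr]=2^k\cdot2^{\tau-k}X_\tau=Y.
\]
Taking a conditional expectation preserves the mean and does not increase the
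variance. Proposition~\ref{prop:moments} now gives $\E[Y]=N$ and
$\sigma^2[Y]\le2^kN\le N^2/x$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:run}]
Recall that $a^2P=9.84$ and $\thresh=(1+a)P$, and note that $1/(1+\eps)=1-a$
and $a<\min\{1,\eps\}$. We apply Lemma~\ref{lem:stop} three times, always with
$x\ge P/4>1$.

\medskip\noindent\emph{Under-estimation.} Take $x=cP$. By~\eqref{eq:r}, a late
run has $R\ge2^Mr\ge Nr/x\ge N/(1+\eps)$. So a run in $L$ is early and has
$R<(1-a)N$.

If $\eps<3$, such a run has $Y=Z_M\le R<(1-a)N$, and~\eqref{eq:cantelli} gives
\[
  \Pr[L]\le\frac1{1+a^2cP}=\frac1{1+9.84\,c}\qquad(c=\tfrac12,1,2).
\]
If $\eps\ge3$, then $r\ge P$, so such a run has
$Y<2^M(1+a)P\le(1+a)R<(1-a^2)N$. As $a\ge\frac34$, \eqref{eq:cantelli} gives
\[
  \Pr[L]\le\frac1{1+a^4cP}\le\frac1{1+5.535\,c}\qquad(c=4,8).
\]
These are the five stated bounds.

\medskip\noindent\emph{Over-estimation.} Take $x=uP$. By~\eqref{eq:r}, an early
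run has $2^Mr<Nr/x\le(1+\eps)N$. A late run has $Y\ge(1+a)N/(2u)$.

If $\eps<3$, then $u=\frac12$, and an early run in $U$ must have
$Y=Z_M>(1+\eps)N$. So every run in $U$ has $Y\ge(1+a)N$,
and~\eqref{eq:cantelli} gives
\[
  \Pr[U]\le\frac1{1+a^2P/2}=\frac1{5.92}.
\]
If $\eps\ge3$, then $u=\frac14$ and $R=2^Mr$. So every run in $U$ is late and
has $Y\ge2(1+a)N\ge(1+3a)N$, and~\eqref{eq:cantelli} gives
\[
  \Pr[U]\le\frac1{1+9a^2P/4}=\frac1{23.14}.
\]

\medskip\noindent\emph{No rounding.} Take $x=P/2$. An early run of {\ApproxMC}
returns $Y$, and a late run has $Y\ge(1+a)N$. So every wrong run has
$|Y-N|\ge aN$, and~\eqref{eq:chebyshev} gives
$\Pr[L\cup U]\le2/(a^2P)=1/4.92$. \qed
\end{proof}

\begin{remark}
The pseudocode in~\cite{YM23} does not specify what happens when no cell is
small, and the versions in~\cite{LTPX25,TYSMM24} return $2^n$. Such a run is
late for every $x\ge1$. The only property of a late run's output that we used
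is that it is not too low. The results therefore hold for any fallback value
that is at least $N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When the cell is chosen uniformly, the scaled cell sizes in a hashing-based
counter form a martingale. Optional stopping then transfers the variance bound
of 2-universal hashing from a fixed level to the search cut off at that level.
This one step replaces the level-by-level analyses of {\RoundMC} and
{\ApproxMC}, and proves Yang and Meel's key lemma and main theorem with equal
or better constants for every $\eps>0$.

\end{document}
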